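# Stalling of the Conjugate Descent Method under a Warm-Started Wolfe Line Search, and Why the Mixed Spectral CD-DY Method Escapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conjugate gradient methods without restarts under a strong Wolfe line search with constants $\delta<\min\{\sigma,(1-\sigma)/2\}$. The search begins in the customary way: it tries a step predicted from the previous iteration, multiplied by a factor $\gamma$, and interpolates if this trial fails. Let $1<\gamma<1+\sigma$. For Fletcher's conjugate descent (CD) method on any $C^2$ strongly convex function, one direction sufficiently close to orthogonal to the gradient forces convergence to a nonstationary point. Failure occurs from open sets of starting points, with the usual first direction, on a smooth strongly convex function of two variables (also for $\gamma=1$). If $\sigma>0.81$, it occurs even on strictly convex quadratics in two variables. With the first-order prediction rule, the same search has the opposite effect on the mixed spectral CD-DY method. Its convergence to a nondegenerate minimizer is Q-linear, and on nonconvex functions with bounded Lipschitz Hessian it reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-6})$ iterations.

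## 1. Introduction

This paper examines how the CD, DY and mixed spectral CD-DY methods behave when their steps come from a line search procedure, instead of being arbitrary Wolfe steps.

The problem is
$$\min_{x\in R^n}f(x),\tag{1.1}$$
where $f$ has gradient $g$ and Hessian $H$. With $f_k=f(x_k)$ and $g_k=g(x_k)$, the methods have the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}.\tag{1.2}$$
The steps satisfy the strong Wolfe conditions
$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^Td_k,\tag{1.3}$$
$$|g(x_k+\alpha_kd_k)^Td_k|\le-\sigma g_k^Td_k.\tag{1.4}$$
The CD method of Fletcher [1] and the DY method of Dai and Yuan [2] take $\theta_k=1$ and, respectively,
$$\beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{(g_k-g_{k-1})^Td_{k-1}}.\tag{1.5}$$
The mixed spectral CD-DY method of Liu, Du and Wang [3] can be written as
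$$\theta_k=1-\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},\qquad\beta_k=\min\{\beta_k^{\rm CD},\beta_k^{\rm DY}\}.\tag{1.6}$$

For (1.6) it is proved in [3] that $\liminf\|g_k\|=0$, which is also the guarantee for DY. In the experiments of [3], however, the mixed method is on average faster than both of its parents, and CD fails three times. That paper also remarks that convergence of CD under the Wolfe conditions had not been proved.

The closest earlier result is due to Dai and Yuan [4]. They proved that CD converges if no step overshoots, that is, if $g_{k+1}^Td_k\le0$ always. They also showed that suitably chosen overshooting steps make $\|d_k\|$ grow exponentially and lead to a nonstationary limit. We use their observation that overshoots inflate the CD direction. Their steps are chosen for the purpose, so it remains to ask whether an ordinary search would keep producing such steps, in particular a search whose interpolation is exact on quadratics.

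Powell [5] identified jamming: the Fletcher-Reeves direction can stay nearly orthogonal to the gradient for many iterations. Nonconvex counterexamples for other formulas are given in [6, 7]. Worst-case rates under exact line search are studied in [8], and nonconvex complexity bounds are obtained in [9] by adding a restart test.

Implementations usually predict the first trial step from the previous iteration. The two rules in [10, Section 3.5], with a factor $\gamma$ inserted, are
$$\bar\alpha_k=\gamma\,\alpha_{k-1}\frac{g_{k-1}^Td_{k-1}}{g_k^Td_k},\tag{1.7}$$
$$\bar\alpha_k=\gamma\,\frac{2(f_k-f_{k-1})}{g_k^Td_k}.\tag{1.8}$$
The plain rules have $\gamma=1$, and the factor $1.01$ appears in [10] in an adjustment of (1.8).

We show that these rules create feedback between step and direction. For CD the feedback is positive: a small overshoot causes a larger one, and interpolation only begins the cycle again. For (1.6) it is negative. The main results are as follows.

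* For $1<\gamma<1+\sigma$, CD on a $C^2$ strongly convex function either never jams or converges to a nonstationary point (Theorem 3.1).
* Failure occurs from open sets of starting points on a smooth strongly convex function when $1\le\gamma<1+\sigma$ (Theorem 3.2). It occurs on quadratics in two variables when also $\gamma>1$ and $\sigma>0.81$ (Theorem 3.3). Exact line searches would solve these quadratics in two steps.
* With (1.7), the mixed method converges to a nondegenerate minimizer with a Q-linear factor of steepest descent order (Theorem 4.1). For $\gamma>1$ and a bounded Lipschitz Hessian, it has polynomial complexity without convexity (Theorem 4.2).

Section 2 states the algorithm and the lemmas. Section 3 treats CD, including starts near a saddle point. Section 4 treats the mixed method, and Section 5 illustrates the mechanism.

## 2. Algorithm and Lemmas

The following assumption is in force throughout.

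**Assumption 2.1.** (i) $f$ is twice continuously differentiable and has bounded level sets.

(ii) $0<\delta<\sigma<1$, $\ \delta<(1-\sigma)/2$, and $1\le\gamma<1+\sigma$.

Part (ii) covers the values $\delta=0.01$, $\sigma=0.1$ used in [3], and also $\delta=10^{-4}$, $\sigma=0.9$. A step $\alpha$ is called *too short* if it satisfies (1.3) and $g(x_k+\alpha d_k)^Td_k<\sigma g_k^Td_k$.

**Algorithm 2.2.**

*Step 1.* Choose $x_1$, a direction formula, and one of the rules (1.7), (1.8). Set $d_1=-g_1$, $\bar\alpha_1=1$, $k=1$.

*Step 2.* If $g_k=0$, stop. If $\bar\alpha_k$ satisfies (1.3) and (1.4), accept it and go to Step 5. If it is too short, admit only larger steps in Steps 3 and 4.

*Step 3.* From the data at $0$ and $\bar\alpha_k$, estimate the line minimizer by secant, quadratic or cubic interpolation. If the estimate is a positive step satisfying (1.3) and (1.4), accept it and go to Step 5.

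*Step 4.* Accept any positive step satisfying (1.3) and (1.4).

*Step 5.* Compute $x_{k+1}$, $d_{k+1}$ and $\bar\alpha_{k+1}$, increase $k$, and go to Step 2.

Step 4 is possible because $f$ is bounded below. Steps 2 and 3 model the opening of routines such as [11] when their safeguards are inactive.

We normalize the directions by setting
$$v_k=\frac{d_k}{-g_k^Td_k},\qquad a_k=-\alpha_kg_k^Td_k,\qquad\phi_k(t)=f(x_k+tv_k)-f_k,\qquad s_k=1+\phi_k'(a_k).$$
Then $x_{k+1}=x_k+a_kv_k$ and $\phi_k'(0)=-1$, and the Wolfe conditions read
$$f_k-f_{k+1}\ge\delta a_k,\qquad|s_k-1|\le\sigma.\tag{2.1}$$
An exact step has $s_k=1$, and an overshoot has $s_k>1$. Let $\bar a_k$ and $\bar s_k$ be the corresponding quantities for the trial step. Rule (1.7) gives $\bar a_{k+1}=\gamma a_k$, and rule (1.8) gives $\bar a_{k+1}=2\gamma(f_k-f_{k+1})$. In both cases $\bar a_{k+1}\ge2\delta a_k$.

If $\phi_k$ is a strictly convex quadratic on $[0,\infty)$, then $\bar s_k=\bar a_k\phi_k''$, and Assumption 2.1(ii) gives
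$$s_k=\bar s_k\ \text{ if }|\bar s_k-1|\le\sigma,\qquad s_k=1\ \text{ otherwise}.\tag{2.2}$$

**Lemma 2.3.** *All three methods generate descent directions. With $s=s_k$ and $w=g_{k+1}/\|g_{k+1}\|^2$,*
$$v_{k+1}=\begin{cases}(v_k-w)/(2-s)&\text{for CD},\\ v_k-sw&\text{for DY, and for CD-DY if }s\le1,\\ (v_k-s^2w)/(s^2-s+1)&\text{for CD-DY if }s>1.\end{cases}\tag{2.3}$$

*Proof.* We have $\beta_{k+1}^{\rm CD}d_k=\|g_{k+1}\|^2v_k$ and $\beta_{k+1}^{\rm DY}=\beta_{k+1}^{\rm CD}/s$. In (1.6), $\theta_{k+1}=s$. Hence $d_{k+1}$ is a positive multiple of $v_k-bw$, where $b=1,s,s^2$ in the three cases. Finally, $-g_{k+1}^T(v_k-bw)=1-s+b>0$. □

**Lemma 2.4.** *If $\phi_k''\le(1+\sigma)/\bar a_k$ on $[0,\bar a_k]$, then $a_k\ge\bar a_k$.*

*Proof.* Integration gives $\phi_k'(\bar a_k)\le\sigma$ and $\phi_k(\bar a_k)\le-(1-\sigma)\bar a_k/2\le-\delta\bar a_k$. So the trial is either accepted or too short. □

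The feedback in the CD method is described by
$$T(s)=\frac{\gamma s}{(2-s)^\nu},\qquad s^*=2-\gamma^{1/\nu},\tag{2.4}$$
where $\nu=2$ for (1.7) and $\nu=1$ for (1.8). The ratio $T(s)/s$ is strictly increasing and equals $1$ at $s^*$. If $\gamma>1$, then $s^*<1$.

**Lemma 2.5.** *Let $\gamma>1$ and $0<\omega\le(1-s^*)/2$. There are $e>0$ and $C_0\ge1$, depending only on $\sigma,\gamma,\omega$, with the following property. Suppose that $s_m,\dots,s_k\in[1-\sigma,1+\sigma]$, that $|s_m-s^*|\ge\omega$, and that each transition satisfies one of*

*(a) $|s_{j+1}-T(s_j)|\le e$;*

*(b) $|s_{j+1}-1|\le e$ and $|T(s_j)-1|\ge\sigma-e$.*

*Then the products $\pi_j=\prod_{i=m}^{j-1}(2-s_i)$ satisfy $\sum_{j=m}^{k+1}\pi_j\le C_0$.*

*Proof.* On $[1-\sigma,1+\sigma]$, the difference $T(s)-s$ has the sign of $s-s^*$. Its modulus is at least some $c>0$ when $|s-s^*|\ge\omega$. Since $1<T(1)=\gamma<1+\sigma$, we can choose $e\le\min\{c/2,\omega\}$ such that
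$$T(1+e)<1+\sigma-e,\qquad T(1-e)-e\ge\frac{1+\gamma}2,\qquad\vartheta:=(1+e)\frac{3-\gamma}2<1.$$

Transitions of type (a) move $s_j$ away from $s^*$ by at least $c/2$. So at most $4/c$ of them precede the first transition of type (b).

After a transition of type (b), the next one must be of type (a), and it gives a value of at least $(1+\gamma)/2$. Further transitions of type (a) increase this value. Thus, after the first transition of type (b), any two consecutive factors $2-s_i$ have product at most $\vartheta$. Every factor is at most $2$, so the sum is bounded by a fixed geometric series. □

The next lemma is the main tool. For a positive definite matrix $P$, write $\|x\|_P^2=x^TPx$. Put $K=5/(1-\sigma)^2$.

**Lemma 2.6.** *Let $\gamma>1$ and $\omega>0$. There are $\eta\in(0,1/4]$ and $C\ge K$, depending only on $\delta,\sigma,\gamma,\omega$, such that the following holds for CD. Suppose that, for an index $m$, a matrix $P\succ0$, and numbers $L>0$, $\lambda\in(0,1]$ and $\rho=\|v_m\|_P$,*

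*(i) $-P\preceq H(x_m)\preceq P\preceq LI$ and $q:=v_m^TH(x_m)v_m\ge\lambda\rho^2$;*

*(ii) $\lambda\rho\|g_m\|\ge C\sqrt L/\eta$;*

*(iii) $-\eta\lambda P\preceq H(x)-H(x_m)\preceq\eta\lambda P$ on $\mathcal B=\{x:\|x-x_m\|_P\le C/(\lambda\rho)\}$;*

*(iv) $a_mq\le K$ and $|s_m-s^*|\ge\omega$.*

*Then $x_k$ converges to a point $\bar x\in\mathcal B$ with $\|g(\bar x)\|\ge\|g_m\|/2$.*

*Proof.* We may assume $\omega\le(1-s^*)/2$. Take $e$ and $C_0$ from Lemma 2.5, and put $C=2KC_0$. By (i)–(iii),
$$\|g(x)-g_m\|\le2\sqrt L\,\|x-x_m\|_P\le2\eta\|g_m\|\le\tfrac12\|g_m\|\qquad(x\in\mathcal B).\tag{2.5}$$
Define $\pi_k$ as in Lemma 2.5, and let $u_k=\pi_kv_k$ and $Q_k=q/\pi_k^2$. By (2.3),
$$u_{k+1}=u_k-\pi_k\frac{g_{k+1}}{\|g_{k+1}\|^2}.\tag{2.6}$$

We prove by induction on $k\ge m$ that $a_jQ_j\le K$ for $m\le j\le k$, and that $s_m,\dots,s_k$ satisfy the hypotheses of Lemma 2.5. For $k=m$ this is (iv). Assume it for $k$, so that $\sum_{j=m}^{k+1}\pi_j\le C_0$.

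Successively for $j=m,\dots,k+1$, we obtain
$$\|u_j-v_m\|_P\le\eta\lambda\rho,\qquad x_j+tv_j\in\mathcal B\quad(0\le t\le K/Q_j).$$
Indeed, (2.5), (2.6) and (ii) bound the first norm by $2C_0\sqrt L/\|g_m\|\le\eta\lambda\rho$. The $j$th segment then has $P$-length at most $2K\pi_j/(\lambda\rho)$, and these lengths sum to at most the radius of $\mathcal B$.

It follows from (i) and (iii) that $|u_j^TH(x)u_j-q|\le7\eta\lambda\rho^2\le7\eta q$ on $\mathcal B$. Therefore
$$|\phi_j''(t)/Q_j-1|\le7\eta\qquad(0\le t\le K/Q_j,\ \ m\le j\le k+1).\tag{2.7}$$

Below, the constants in $O(\eta)$ depend only on $\sigma$. Integrating (2.7) gives
$$s_k=a_kQ_k+O(\eta),\qquad2(f_k-f_{k+1})=a_k\big(2-s_k+O(\eta)\big).$$
Since $Q_{k+1}=Q_k/(2-s_k)^2$, either prediction rule gives $\bar a_{k+1}Q_{k+1}=T(s_k)+O(\eta)$. For small $\eta$ this number lies in $[(1-\sigma)/5,K]$. Hence (2.7) applies to the trial, and
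$$\bar s_{k+1}=T(s_k)+O(\eta),\qquad-\phi_{k+1}(\bar a_{k+1})=\bar a_{k+1}\big(1-\bar s_{k+1}/2+O(\eta)\big).$$

Suppose that $|\bar s_{k+1}-1|\le\sigma$. For small $\eta$ the trial satisfies (1.3), because $\delta<(1-\sigma)/2$. It is accepted, and the transition is of type (a).

Otherwise Step 3 is reached. The data of $t\mapsto Q_{k+1}\phi_{k+1}(t/Q_{k+1})$ at the two interpolation nodes are within $O(\eta)$ of those of $-t+t^2/2$. The distance between the nodes lies in $[(1-\sigma)/5,K]$. So each of the three interpolations gives the step $(1+O(\eta))/Q_{k+1}$. For small $\eta$ this step satisfies (2.1) and exceeds any trial that was too short. It is accepted, and the transition is of type (b).

In both cases $a_{k+1}Q_{k+1}\le K$, which completes the induction. The path therefore has finite length and stays in $\mathcal B$. Now apply (2.5). □

## 3. Nonconvergence Property of the CD Method

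In this section Algorithm 2.2 uses the CD formula, either prediction rule, and any choice in Step 4. Put
$$J_k=\|g_k\|\,\|v_k\|.$$
This is the reciprocal of the cosine of the angle between $d_k$ and $-g_k$. The first theorem says that CD never recovers from a jam.

**Theorem 3.1.** *Let $\gamma>1$, let $f$ be strongly convex, and let $\Omega$ be a level set of $f$. There is a number $\bar J$ such that, for every $x_1\in\Omega$:*

*(i) if $J_k\le\bar J$ for all $k$, then $f_k$ reaches $\min f$ or converges to it Q-linearly;*

*(ii) if $J_k>\bar J$ for a single $k$, then the iterates converge to a nonstationary point.*

*Proof.* Let $\mu I\preceq H\preceq LI$ on a compact neighborhood of $\Omega$, with $\mu>0$. By (2.1),
$$\frac{1-\sigma}L\le a_k\|v_k\|^2\le\frac2\mu.$$
In case (i), $f_k-f_{k+1}\ge\delta(1-\sigma)\|g_k\|^2/(L\bar J^2)$, and $\|g_k\|^2\ge2\mu(f_k-\min f)$. This gives the claim.

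For (ii), note that $\|g_{k+1}\|\,\|v_k\|\le J_k+2L/\mu$. With $b=1+2L/\mu$, formula (2.3) gives
$$J_{k+1}\le\frac{J_k+b}{2-s_k}.\tag{3.1}$$
Take $\bar J\ge J_1=1$, and let $m+1$ be the first index with $J_{m+1}>\bar J$. Then (3.1) implies
$$J_m\ge(1-\sigma)\bar J-b,\qquad s_m>1-b/J_m.$$
For large $\bar J$, we thus have $s_m-s^*\ge\omega:=(1-s^*)/2$.

Apply Lemma 2.6 with $P=H(x_m)$ and $\lambda=1$. Hypothesis (i) is clear, and (ii) follows from $\rho\|g_m\|\ge\sqrt\mu J_m$. The Euclidean radius of $\mathcal B$ is at most $C\|g_m\|/(\mu J_m)$, so (iii) follows from uniform continuity of $H$ when $\bar J$ is large. By (iii), $\phi_m'(K/q)\ge-1+3K/4>\sigma$. Convexity then gives $a_mq\le K$, so (iv) holds. □

*Remark.* Under (1.7), Theorem 3.1 also holds for the following members of the family in [12]:
$$\beta_k=\frac{\|g_k\|^2}{-\tau g_{k-1}^Td_{k-1}+(1-\tau)(g_k-g_{k-1})^Td_{k-1}},\qquad0<\tau\le1.$$
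Here $v_{k+1}=\big(v_k-(\tau+(1-\tau)s)w\big)/\Phi(s)$, where $\Phi(s)=1-\tau(s-1)$. The same proofs apply with $2-s$ replaced by $\Phi(s)$, with $T(s)=\gamma s/\Phi(s)^2$, and with $s^*=1-(\sqrt\gamma-1)/\tau$. The constants then depend on $\tau$.

We next show that failure does occur from the usual start, for all constants allowed by Assumption 2.1.

**Theorem 3.2.** *For all $\delta,\sigma,\gamma$ as in Assumption 2.1, including $\gamma=1$, there is a $C^\infty$ strongly convex function on $R^2$ with Lipschitz gradient such that CD converges to a nonstationary point from every $x_1$ in an open disk.*

*Proof.* Let $\tau=(1-\sigma)/2$. Let $h$ be the convolution of $\max\{t,0\}^2/2$ with an even smooth probability density supported in $[-\tau,\tau]$. Then $h$ is smooth and convex, $h'(t)=0$ for $t\le-\tau$, and $h'(t)=t$ for $t\ge\tau$. For small $\psi>0$, define
$$f(y,z)=-y+\tfrac12\psi^4y^2+\tfrac12(z-\psi^2y)^2+h(y+z-\psi^{-3}).\tag{3.2}$$
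This function is strongly convex and has a bounded Hessian. On the half-plane $\Pi=\{y+z-\psi^{-3}>\tau\}$ it is quadratic, with Hessian
$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix}+o(1).$$
Let $\|x_1\|<\psi^4$. All error terms refer to $\psi\to0$ and are uniform in $x_1$ and in the iteration index.

*The first step.* We have $d_1=(1,0)+O(\psi^4)$. For $0\le\alpha\le\psi^{-3}+3$,
$$g(x_1+\alpha d_1)^Td_1=-1+h'(\alpha-\psi^{-3})+o(1).$$
By convexity, every step satisfying (1.4) gives
$$x_2\in\Pi,\qquad a_1=\psi^{-3}+O(1),\qquad g_2=(0,-\psi^{-1})+O(1).$$

Put $\pi_k=\prod_{j=1}^{k-1}(2-s_j)$ and $u_k=\pi_kv_k$, so that (2.6) holds. Then $u_2=(1,0)+o(1)$, and the second search ray stays in $\Pi$. Since $\bar a_2\ge2\delta a_1\to\infty$, the second trial is rejected. By (2.2), $s_2=1$.

*The later steps.* We show by induction that
$$s_2,\dots,s_k\ge1,\qquad S_k:=\sum_{j=2}^k\pi_j\le\psi^{-1/2}.\tag{3.3}$$
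This holds for $k=2$. Assume it for $k$. Then $\pi_j\le2$ for $2\le j\le k+1$. Successively for $j=2,\dots,k$, we obtain
$$\|x_{j+1}-x_j\|\le3\pi_j,\qquad\psi g_{j+1}=(0,-1)+O(\psi^{1/2}),\qquad u_{j+1}=(1,0)+O(\psi^{1/2}).$$
Here we used $a_j=s_j\pi_j^2/(u_j^TAu_j)$, (2.6) and (3.3). In particular, the rays with indices $2,\dots,k+1$ stay in $\Pi$.

Since $\psi g_{j+1}^TAu_j=-1+o(1)$, formula (2.6) gives
$$\bar s_{j+1}=T(s_j)\frac{u_{j+1}^TAu_{j+1}}{u_j^TAu_j}=T(s_j)\big(1+(2+o(1))\psi\pi_j\big)>1.\tag{3.4}$$
Thus $s_{k+1}\ge1$ by (2.2).

Divide the indices $2,\dots,k$ into cycles, each beginning with an exact step. Suppose a cycle begins with $\pi_j=p$. Then $\bar s_{j+1}-1\ge\psi p$. Also $T(s)-1\ge2(s-1)$ for $s\ge1$, so the overshoot at least doubles at each accepted trial. The cycle therefore has at most $2+\log_2(1/(\psi p))$ steps.

Fix $\sigma'>0$ with $T(1+\sigma')<1+\sigma$. By (3.4), the last step of a completed cycle has $s\ge1+\sigma'$ when $\psi$ is small. Hence cycle $i=0,1,\dots$ begins with $p\le2(1-\sigma')^i$. The function $p\,(2+\log_2(1/(\psi p)))$ increases on $(0,2]$ for small $\psi$. Summing over the cycles gives
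$$S_{k+1}\le S_k+2=O(\log(1/\psi)).$$
This closes the induction for small $\psi$.

The steps are therefore summable, and the gradient at the limit has norm $(1+o(1))/\psi$. □

For a loose curvature condition, no nonquadratic term is needed.

**Theorem 3.3.** *Let $\gamma>1$ and $\sigma>0.81$. There is a nonempty open set of pairs $(A,x_1)$, with $A$ a symmetric positive definite $2\times2$ matrix, for which CD applied to $\frac12x^TAx$ converges to a nonzero point.*

*Proof.* In an orthonormal eigenbasis, $A$ is a multiple of $\mathrm{diag}(\mu,1)$ with $\mu\le1$. The multiple affects the numbers $s_k$ only through $\bar s_1=g_1^TAg_1/\|g_1\|^2$. We may therefore take $A=\mathrm{diag}(\mu,1)$ and regard $\bar s_1$ as a free parameter.

*A closed recursion.* Write $g_k=(g',g'')$ and $v_k=(v',v'')$, and put
$$B=-g'v',\qquad E=(g'v'')^2,\qquad D=\mu(v'/v'')^2.$$
Then $g''v''=B-1$ and $v_k^TAv_k=(v'')^2(1+D)$. For $s=s_k$, let
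$$Q=B-1+\frac s{1+D},\qquad\tilde B=B-\frac{sD}{1+D},\qquad\tilde E=\frac{E\tilde B^2}{B^2}.$$
These are the values of $g''v''$, $-g'v'$ and $(g'v'')^2$ when $g_k$ is replaced by $g_{k+1}$. By (2.3), passing to $v_{k+1}$ multiplies $v'$ and $v''$ by
$$Y=\frac1{2-s}\Big(1+\frac{\tilde E}{\tilde B(Q^2+\tilde E)}\Big),\qquad Z=\frac1{2-s}\Big(1-\frac Q{Q^2+\tilde E}\Big).$$
Consequently,
$$B_+=\tilde BY,\quad E_+=\tilde EZ^2,\quad D_+=\frac{DY^2}{Z^2},\quad\bar s_+=T(s)(2-s)^2Z^2\,\frac{1+D_+}{1+D}.$$
Moreover, $\|g_{k+1}\|^2v_{k+1}^TAv_{k+1}=(Q^2+\tilde E)Z^2(1+D_+)$.

These formulas are continuous at points with $E=D=0$ and $B+s>2$. At such points they give $E_+=D_+=0$ and
$$B_+=\frac B{2-s},\qquad\bar s_+=F(B,s):=T(s)\Big(1-\frac1{B+s-1}\Big)^2,\tag{3.5}$$
$$\|g_{k+1}\|^2v_{k+1}^TAv_{k+1}=(B_+-1)^2.\tag{3.6}$$

At $k=1$, with $\zeta=(g''/g')^2$, we have
$$(B,E,D)=\Big(\frac1{1+\zeta},\frac\zeta{(1+\zeta)^2},\frac\mu\zeta\Big).$$
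This tends to $(1,0,0)$ as $\zeta\to0$ and $\mu/\zeta\to0$.

*The limiting recursion.* The function $F$ increases in both arguments for $B\ge1$, $1\le s<2$. Let $b=1.81<1+\sigma$. Then
$$F(1,b)\ge\frac{0.81^2}{1.81\cdot0.19}>b.$$
Define $B^*>1$ by $F(B^*,1)=1$. Starting from $B_1=1$, iterate (3.5) with $s_j=\bar s_j$. We claim that, for some $s_1\in(1,b]$ and some $k$,
$$s_1,\dots,s_k\in[1,b],\qquad\bar s_{k+1}\ge1,\qquad B_{k+1}>B^*.\tag{3.7}$$

Suppose not. We construct nested closed intervals $I_k$ of values of $s_1$, starting with $I_1=[1,b]$. On $I_k$, the numbers $s_1,\dots,s_k$ lie in $[1,b]$, and $s_k$ increases from $1$ to $b$. Since (3.7) fails, $B_k\le B^*$ on $I_k$. Hence $s_{k+1}\le1$ at the left endpoint of $I_k$, while $s_{k+1}>b$ at the right endpoint. The intermediate value theorem gives $I_{k+1}$.

At a point of $\bigcap I_k$, the sequence $B_k$ is nondecreasing and bounded. Thus $s_k\to1$, and (3.5) forces $B_k\to B^*$. At the right endpoint of $I_k$, the value of $B_k$ is at least as large, and $s_k=b$. For large $k$, this endpoint has $B_{k+1}>B^*$ and $\bar s_{k+1}>b$. This contradiction proves (3.7).

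Fix such an $s_1$. Continue (3.5) by the rule (2.2), allowing either outcome when $\bar s_j=1+\sigma$. For $j\ge k+2$ we have $\bar s_j\ge F(B_{k+1},1)>1$. The trial after an exact step is below $\gamma<1+\sigma$ and is accepted. Therefore $s_j\ge1$ always, and $B_j\to\infty$.

*Return to the quadratics.* Take any sequence of problems with $(\zeta,\mu/\zeta,\bar s_1)\to(0,0,s_1)$. Along a subsequence, the decision in (2.2) at each fixed index is eventually constant. By continuity, the recursions converge to one of the limiting sequences just described.

By (3.6), there is a fixed $m$ at which hypothesis (ii) of Lemma 2.6 holds for all late members of the subsequence. Here $P=A$, $L=\lambda=1$ and $\omega=(1-s^*)/2$. The other hypotheses hold because $H=A$ and $a_mq=s_m\ge1-o(1)$.

Thus CD fails whenever $(\zeta,\mu/\zeta,\bar s_1)$ is sufficiently close to $(0,0,s_1)$. This is an open condition on $(A,x_1)$. □

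On a nonconvex function, a start near a saddle point can supply the jam. The result has one exception, since a step returned by Step 3 or Step 4 might land near the repelling fixed point $s^*$.

**Theorem 3.4.** *Let $\gamma>1$ and $\omega>0$. Suppose that $g(x^*)=0$, that $H(x^*)$ is nonsingular, and that $u$ is a unit vector with $u^TH(x^*)u<0$. Put $p(t)=f(x^*+tu)$ and*
$$\mathcal Z=\{t>0:p'(t)=0,\ p(t)\le p(0)\}.$$
*Assume that $p''(t)\ne0$ and $g(x^*+tu)\ne0$ for every $t\in\mathcal Z$.*

*If $x_1\ne x^*$ is sufficiently close to $x^*$, and $-g_1/\|g_1\|$ is sufficiently close to $u$, then at least one of the following holds:*

*(i) CD converges to a nonstationary point;*

*(ii) at some iteration $k\le|\mathcal Z|+1$, the trial is rejected and $|s_k-s^*|<\omega$.*

*Proof.* The set $\mathcal Z$ is finite, since it is compact and its points are isolated. Take starts with $x_1\to x^*$ and $-g_1/\|g_1\|\to u$. Then $\|v_1\|\to\infty$.

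We claim that, along a subsequence and for each fixed $k$,
$$x_k\to x^*+t_ku,\qquad\|v_k\|\to\infty,\qquad v_k/\|v_k\|\to u,$$
where $0=t_1<t_2\le t_3\le\cdots$ and $t_k\in\mathcal Z$ for $k\ge2$.

Assume this for $k$. The points $x_{k+1}$ are bounded, and $|g_{k+1}^Tv_k|/\|v_k\|\le\sigma/\|v_k\|\to0$. So a limit point corresponds to a critical point $t_{k+1}\ge t_k$ of $p$ with $p(t_{k+1})\le p(0)$. If $p''(t_k)<0$, then $t_{k+1}>t_k$, because $s_k>0$ requires positive average curvature along the step. In particular, $t_{k+1}\in\mathcal Z$. Thus $g_{k+1}$ has a nonzero limit, and (2.3) completes the induction.

Let $m$ be the first index with $t_{m+1}=t_m$. Then $2\le m\le|\mathcal Z|+1$ and $p''(t_m)>0$. The length of step $m$ tends to zero. Its trial has length
$$\bar a_m\|v_m\|\ge\tfrac23\delta\,a_{m-1}\|v_{m-1}\|,$$
which stays away from zero. So the trial was rejected.

If (ii) fails, then $|s_m-s^*|\ge\omega$. Let $L$ bound $\|H\|$ near $x^*+t_mu$. Lemma 2.6 applies to all late members of the subsequence, with $P=LI$ and $\lambda=p''(t_m)/(2L)$, since $\rho\to\infty$ and $a_mq=s_m(1+o(1))$. This gives (i). □

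These starts form a nonempty open set, because $g$ is a local diffeomorphism at $x^*$. For example, the hypotheses hold at the origin for $f(y,z)=y^4/4-y^2/2+z^2/2$ and every unit vector $u$ with $|u_1|>|u_2|>0$.

## 4. Convergence Rate of the Mixed Method

In this section Algorithm 2.2 uses formula (1.6) and rule (1.7). The accuracy of Step 3 plays no role. By Lemma 2.3,
$$v_{k+1}=\frac{v_k-w_k}{\Phi_k},\qquad\|w_k\|\le\frac4{\|g_{k+1}\|},\qquad\Phi_k\ge\max\{1,s_k\},\tag{4.1}$$
where $w_k$ is parallel to $g_{k+1}$. The last inequality is the negative feedback: an overshoot shortens the next normalized direction.

**Theorem 4.1.** *Suppose that $x_k\to x^*$, where $g(x^*)=0$ and $H(x^*)$ is positive definite with condition number $\kappa$. There is $c>0$, depending only on $\delta,\sigma,\gamma$, such that*
$$f_{k+1}-f(x^*)\le\Big(1-\frac c\kappa\Big)\big(f_k-f(x^*)\big)\tag{4.2}$$
*for all large $k$. If $f$ is a strictly convex quadratic, then (4.2) holds for every $k$.*

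For strongly convex $f$, the hypothesis $x_k\to x^*$ follows from the convergence theorem of [3] and the monotonicity of $f_k$.

*Proof.* Let $A=H(x^*)$ have extreme eigenvalues $\mu\le L$, and put $\Delta_k=f_k-f(x^*)$. Define $\eta\in(0,1)$ by $(1+\eta)^4=(1+\sigma)/\gamma$. In a ball around $x^*$,
$$(1+\eta)^{-1}A\preceq H(x)\preceq(1+\eta)A,\qquad\|g(x)\|^2\ge\mu\big(f(x)-f(x^*)\big).$$
Let $k$ be large.

Suppose first that $\|w_k\|_A\le\eta\|v_k\|_A$. The next trial displacement has $A$-norm at most $4\|x_{k+1}-x_k\|_A$, so the trial segment lies in the ball. On that segment,
$$\phi_{k+1}''\le\frac{(1+\eta)^3\|v_k\|_A^2}{\Phi_k^2}\le\frac{(1+\eta)^4s_k}{a_k\Phi_k^2}\le\frac{1+\sigma}{\gamma a_k}.$$
Lemma 2.4 gives $a_{k+1}\ge\gamma a_k$.

Otherwise, (4.1) gives $\|v_{k+1}\|_A\le8\sqrt L/(\eta\|g_{k+1}\|)$. By (2.1),
$$a_{k+1}\ge\frac{1-\sigma}{2\|v_{k+1}\|_A^2}\ge\frac{c_0\Delta_{k+1}}\kappa,\qquad c_0=\frac{(1-\sigma)\eta^2}{128}.$$

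Since $a_k\to0$ by (2.1), the second case occurs for some large $k$. From then on, both cases preserve the inequality $a_k\ge c_0\Delta_k/\kappa$, because $\Delta_k$ decreases. Now (2.1) gives (4.2) with $c=\delta c_0$.

For a quadratic, these estimates hold everywhere, and $a_1\ge(1-\sigma)\|g_1\|^2/L$ starts the induction. □

**Theorem 4.2.** *Let $\gamma>1$. Suppose that $\|H(x)\|\le L$ and $\|H(x)-H(y)\|\le M\|x-y\|$ on $R^n$, with $L,M>0$. Put $\Delta=f_1-\min f$. If $\|g_k\|>\varepsilon$ for $k=1,\dots,N$, then*
$$N\le C\Big(\frac{L^2\Delta^2}{\varepsilon^4}+\frac{M^2\Delta^4}{\varepsilon^6}\Big),\tag{4.3}$$
*where $C$ depends only on $\delta,\sigma,\gamma$.*

*Proof.* The component of $v_{k+1}$ along $g_{k+1}$ has norm $1/\|g_{k+1}\|$. By (4.1), its orthogonal component has norm at most $\|v_k\|$. This recovers the estimate of [2, 3]:
$$\|v_k\|^2\le\sum_{i\le k}\|g_i\|^{-2}\le V^2,\qquad V=\sqrt N/\varepsilon\qquad(k\le N).$$
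Set
$$\chi=\frac{1+\sigma}\gamma-1,\quad c=\frac{\min\{\chi,1-\sigma\}}{27},\quad a_*=c\min\Big\{\frac1{\sqrt{MV^3}},\frac\varepsilon{LV}\Big\},\quad z_k=\frac{a_k}{a_*}.$$

Let $k<N$. The average of $v_k^THv_k$ over step $k$ is $s_k/a_k$. Every point of that step is within $3a_kV$ of every point of the next trial segment. By (4.1), on $[0,\gamma a_k]$,
$$\phi_{k+1}''\le\frac1{\Phi_k^2}\Big(\frac{s_k}{a_k}+3Ma_kV^3+\frac{24LV}\varepsilon\Big)\le\frac{1+3c^2z_k^2+24cz_k}{a_k}.\tag{4.4}$$

If $z_k\le1$, the last expression is at most $(1+\chi)/a_k$. Lemma 2.4 then gives $z_{k+1}\ge\gamma z_k$.

If $z_k>1$, the last expression is at most $2z_k^2/a_k$. Either $a_{k+1}\ge\gamma a_k$, or $1-\sigma\le s_{k+1}\le2z_k^2a_{k+1}/a_k$. In both cases $z_{k+1}\ge(1-\sigma)/(2z_k)$.

We have $z_1>1$, because $a_1>(1-\sigma)\varepsilon^2/L$. Divide $1,\dots,N$ into blocks, beginning a new block at each index with $z_k>1$. The block beginning at $k$ has length at most
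$$2+\frac{\log\big(2z_k/(1-\sigma)\big)}{\log\gamma}\le C_1z_k,$$
where $C_1$ depends only on $\sigma,\gamma$. Hence, by (2.1),
$$N\le C_1\sum_{k\le N}z_k\le\frac{C_1\Delta}{\delta a_*}=\frac{C_1\Delta}{\delta c}\max\Big\{\frac{M^{1/2}N^{3/4}}{\varepsilon^{3/2}},\frac{LN^{1/2}}{\varepsilon^2}\Big\}.$$
Solving for $N$ gives (4.3). □

The argument of [3] alone yields only a bound exponential in $\varepsilon^{-2}$. We do not claim that (4.3) is sharp, and it is weaker than the $O(\varepsilon^{-2})$ bound for steepest descent.

## 5. Numerical Illustration

The feedback can be computed explicitly for $f=\|x\|^2/2$ with an arbitrary initial descent direction. The tangent of the angle between $d_k$ and $-g_k$ equals the area of the parallelogram spanned by $g_k$ and $v_k$. This area is unchanged when a multiple of one vector is added to the other.

By (2.3), an iteration therefore divides the tangent by $2-s_k$ for CD, by $1$ for DY, and by $\Phi_k$ for CD-DY. For DY this extends Powell's constant-angle observation [5] to all Wolfe steps. A jammed DY iteration can thus have a convergence factor arbitrarily close to $1$, although $\kappa=1$. The asymptotic part of Theorem 4.1, whose proof allows any initial descent direction, rules this out for the mixed method.

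Table 1 evaluates the recursion for $s_k$ in the limit $J_k\to\infty$, starting from an exact step. A value in parentheses is a rejected trial, after which the cycle repeats.

**Table 1:** Limiting behavior for $\sigma=0.1$ and $\gamma=1.01$.

| Method and rule | Successive values of $s_k$ | Effect on the tangent |
|---|---|---|
| CD, (1.7) | 1, 1.01, 1.0408, (1.1426) | multiplied by 1.053 per cycle |
| CD, (1.8) | 1, 1.01, 1.0304, 1.0733, (1.1699) | multiplied by 1.124 per cycle |
| DY, (1.7) | 1, 1.01, …, 1.0937, (1.1046) | unchanged |
| CD-DY, (1.7) | 1, 1.01, 0.9998, 1.0098, … | divided by $\sqrt{1.01}$ per step on average |

All three formulas coincide under exact line searches. With the warm-started search, CD deepens the jam, DY preserves it, and the mixed method removes it. The initial step rule used in [3] is not specified there, so we do not claim to account for the individual runs reported in that paper.
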